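# Maximal Dissent in an Arbitrary Norm: Upper and Lower Bounds on the Time to Agree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ agents that hold vectors and repeatedly average along the edge of largest disagreement, on connected graphs of diameter at most $D$. Verma, Vasconcelos, Mitra and Touri showed that $O(nD^2)$ steps contract the disagreement by a constant factor when it is measured in the Euclidean norm, even if the graph varies in time. We determine how far this extends to other norms. For every norm and every dimension, $O(nD^2\ln(en/D))$ steps halve the largest distance between states. For time-varying graphs and $12\le D\le n/4$ this is sharp, and we find the worst-case time in every $\ell_p^d$ up to constants depending on $p$. In particular, for $2<p<\infty$ it has order $nD^p$ once $d$ and $\ln(n/D)$ exceed $D^p$. When $C\ln\ln n\le D\le n/C$, the lower bounds persist on fixed graphs, up to a power of $\ln\ln n$. The local version of the rule pays no such price: for $12\le D\le n/4$, its worst-case expected time has order $n^2D$ in every norm.

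## 1 Introduction

A distributed first-order method alternates local subgradient steps with a mixing step that keeps the agents' states close together. In gossip algorithms [2], the mixing step averages the states of two neighbors. Verma, Vasconcelos, Mitra and Touri [1], building on the greedy gossip of [3], choose neighbors of *maximal dissent*, meaning those whose states are farthest apart. Their analysis rests on a contraction theorem for the variance of the states. On graphs of diameter $D$, it gives a time scale of order $nD^2$ for Global Max-Gossip and $n^2D^2$ for Local Max-Gossip.

The max-dissent heuristic is described in [1] for an unspecified norm, but the contraction theorem is Euclidean. Many problems call for another norm. On the probability simplex, for example, subgradients are naturally bounded in $\ell_\infty$. A state-independent scheme follows the same trajectory whatever the norm, and dimension-free guarantees for such schemes are known [4]. In a state-dependent scheme, the norm decides who talks to whom.

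The Euclidean choice can be a poor one. Take the path $1,2,3$ with zero initial states in $\mathbb R^{d+1}$. After each gossip step, add $(1,\dots,1,0)$ to agent 1, its negative to agent 2, and $(0,\dots,0,1)$ to agent 3. These inputs all have $\ell_\infty$-norm one. Yet for $1\le t<\sqrt{3d}$ the two edges have Euclidean dissents $2\sqrt d$ and $\sqrt{d+t^2}$, so agent 3 is ignored. We therefore ask what survives of the contraction theorem when dissent is measured in the norm of the problem.

The closest analyses, of max-dissent gossip [1, 3] and greedy Kaczmarz methods [5], use Euclidean potentials. Combined with John's theorem, the potential of [1] gives $O(nD^2\min\{d,n\})$ steps for a $d$-dimensional norm. The sum of pairwise distances, used for scalar gossip in [6], gives $O(n^2D)$.

We borrow several ideas. Entropy is a standard potential for random averaging [7, 8]. Its combination with Pinsker's inequality, which already yields an $O(nD^2\ln n)$ bound here, appears for martingales in [9]. We refine that bound by chaining [10]. The trees in our first construction come from the work of James [11] and Pisier [12] on superreflexivity.

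### 1.1 Contributions

The main contributions are as follows. The lower bounds hold in the ranges of $D$ given in their statements.

- We prove dimension-free bounds for Global and Local Max-Gossip in every norm. For the local rule we obtain the optimal order $n^2D$.
- For time-varying graphs, we determine the worst-case time of the global rule in every $\ell_p^d$. Neither the linear dependence on $n$ nor the quadratic dependence on $D$ in [1] extends to all norms.
- We construct fixed graphs that attain these bounds up to a power of $\ln\ln n$. The key step shows that, in any norm, gossip steps of large dissent carry very little along a long path.
- We deduce a dimension-free rate for dual averaging with max-dissent mixing.

### 1.2 Organization

Section 2 defines the schemes, and Section 3 gives the upper bounds. Sections 4 and 5 give the lower bounds for time-varying and fixed graphs. Section 6 treats optimization, and Section 7 concludes. The technical results are proven in the appendices.

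### 1.3 Notation

Throughout, $(\mathcal X,\|\cdot\|)$ is a nonzero real normed space, and $\ell_p^d$ is $\mathbb R^d$ with the norm $\|\cdot\|_p$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $c_p,C_p$ may depend on $p$. For integers $1\le D<n$ we write
$$\Lambda=\ln(en/D).$$

## 2 Problem Formulation

Agent $i\in[n]=\{1,\dots,n\}$ holds a state $x_i(t)\in\mathcal X$, and $X(t)=(x_1(t),\dots,x_n(t))$. We work in the setting of [1, Remark 1].

**Assumption 1 (Bounded diameter).** At each time $t\ge0$, the communication graph $\mathcal G_t$ on $[n]$ is connected and has diameter at most $D$.

The *dissent* of a pair $\{i,j\}$ is $\|x_i-x_j\|$. A *gossip step* on the pair replaces both states by their midpoint. We write $\Delta_t$ for the dissent of the pair averaged at time $t$, and consider two rules from [1].

- **Global Max-Gossip** averages an edge of $\mathcal G_t$ of maximal dissent.
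- **Local Max-Gossip** wakes a uniformly random agent, independently of the past. That agent averages with a neighbor of maximal dissent.

All our results hold for every way of breaking ties.

The *range* $\rho(X)=\max_{i,j}\|x_i-x_j\|$ never increases under a gossip step. For Global Max-Gossip, the triangle inequality gives
$$\rho(X(t))\le D\Delta_t. \tag{1}$$

**Definition 1 (Halving time).** The halving time is the first $t$ with $\rho(X(t))\le\rho(X(0))/2$. For Global Max-Gossip, let $\tau_{\mathcal X}(n,D)$ be its supremum over initial states and graph sequences satisfying Assumption 1. Let $\tau^{\rm fix}_{\mathcal X}(n,D)$ be the same supremum restricted to constant graph sequences. Let $\tau^{\rm loc}_{\mathcal X}(n,D)$ be the supremum, over initial states and graph sequences, of the expected halving time of Local Max-Gossip.

## 3 Contraction in an Arbitrary Norm

**Theorem 1 (Dimension-free contraction).** *For every normed space $\mathcal X$ and all $1\le D<n$,*
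$$\tau_{\mathcal X}(n,D)\le CnD^2\Lambda,\qquad \tau^{\rm loc}_{\mathcal X}(n,D)\le Cn^2D .$$
*If $\mathcal X=\ell_p^d$ with $p>2$, then $\Lambda$ may be replaced by $\Lambda^{1-2/p}$.*

In place of a one-step decrease of a Lyapunov function, we bound all future dissent at once. Fix any sequence of pairs $\{i_t,j_t\}$, run the corresponding gossip steps from $X$, and set
$$S(X)=\Big(\sum_{t}\|x_{i_t}(t)-x_{j_t}(t)\|^2\Big)^{1/2}.$$
For a fixed sequence the dynamics are linear. Hence $S$ is subadditive, and it is unchanged when a common vector is added to all states. The next two lemmas hold for every sequence, so they apply to each sample path of a state-dependent rule.

Put $\theta=1-2/p$ if $\mathcal X=\ell_p^d$ with $p>2$, and $\theta=1$ otherwise.

**Lemma 1.** *If all states lie in the convex hull of $N$ vectors of norm at most $b$, then $S(X)^2\le4b^2n(\ln N)^\theta$.*

When neighbors nearly agree, the states can be covered by few balls, and Lemma 1 can be applied scale by scale.

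**Lemma 2.** *Let $\rho(X)\le1$, and let $\mathcal G$ be connected with diameter at most $D$. Let $\gamma_i$ be the largest dissent between $i$ and a neighbor in $\mathcal G$. Then*
$$S(X)^2\le Cn\ln^\theta(e+A),\qquad A=\min\Big\{n\max_i\gamma_i,\ D\sum_i\gamma_i^2\Big\}.$$

These lemmas are proven in Appendices A and B.

*Proof of Theorem 1.* Normalize so that $\rho(X(0))=1$.

For the global rule, let $t_s$ be the first time with $\Delta_t\le2^{-s}$, so that $t_0=0$. Choose $J$ with $2D\le2^J<4D$. By (1), the range has halved by time $t_J$. Every step in $[t_s,t_{s+1})$ has dissent above $2^{-s-1}$. Applying Lemma 2 at time $t_s$ gives, for $s<J$,
$$t_{s+1}-t_s\le C4^sn\ln^\theta(e+n2^{-s})\le C4^sn\Lambda^\theta(J-s).$$
Summing over $s$ yields $t_J\le CnD^2\Lambda^\theta$.

For the local rule, let $Q_t=\sum_i\gamma_i^2$, computed from $X(t)$ and $\mathcal G_t$. The conditional expectation of $\Delta_t^2$ given the past is $Q_t/n$. Cauchy–Schwarz along a shortest path gives $\rho(X(t))^2\le DQ_t$.

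Now let $t_s$ be the first time with $Q_t\le n4^{-s}$, and choose $J$ with $4nD\le4^J<16nD$. Again $t_0=0$, and the range has halved by time $t_J$. At time $t_s$ we have $A\le4^{J-s}$. Thus, by induction on $s<J$, each $t_{s+1}$ is almost surely finite and
$$4^{-s-1}\,\mathbb E[t_{s+1}-t_s]\le\mathbb E\sum_{t_s\le t<t_{s+1}}\Delta_t^2\le Cn(J-s).$$
Summing yields $\mathbb E\,t_J\le Cn4^J\le Cn^2D$. ∎

The bound for the local rule cannot be improved in any norm.

**Proposition 2.** *If $12\le D\le n/4$, then $\tau^{\rm loc}_{\mathcal X}(n,D)\ge cn^2D$ for every $\mathcal X$. The bound is attained on a fixed graph.*

Proposition 2 is proven in Appendix C.

## 4 Sharp Bounds on Time-Varying Graphs

For the global rule, the answer depends on the norm. Define
$$\Gamma=\begin{cases}\min\{\ln(ed),\Lambda\}, & p=1,\\ 1, & 1<p\le2,\\ \min\{d,\Lambda,D^p\}^{1-2/p}, & 2<p<\infty,\\ \min\{d,\Lambda\}, & p=\infty.\end{cases}$$

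**Theorem 3 (Halving time in $\ell_p^d$).** *For $1\le p\le\infty$, $d\ge1$ and $12\le D\le n/4$,*
$$c_p\,nD^2\,\Gamma\ \le\ \tau_{\ell_p^d}(n,D)\ \le\ C_p\,nD^2\,\Gamma .$$

Thus Theorem 1 is sharp for $\ell_\infty^d$ as soon as $d\ge\Lambda$. The same arguments identify the Banach spaces in which the time remains linear in $n$. Recall that a Banach space is superreflexive if and only if it has an equivalent uniformly convex norm.

**Corollary 1.** *Let $\mathcal X$ be a Banach space. If $\mathcal X$ is superreflexive, there are finite $q$ and $C_{\mathcal X}$ such that $\tau_{\mathcal X}(n,D)\le C_{\mathcal X}nD^q$ for all $1\le D<n$. Otherwise, $cnD^2\Lambda\le\tau_{\mathcal X}(n,D)\le CnD^2\Lambda$ for all $48\le D\le n/4$.*

The lower bounds make the agents merge slowly along a binary tree.

**Definition 2.** A *$(k,R)$-tree* is a family of vectors $u_w$ of norm at most $R$, indexed by the words $w$ of length at most $k$ over $\{+,-\}$, such that for $|w|<k$,
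$$u_w=\tfrac12(u_{w+}+u_{w-}),\qquad\|u_{w+}-u_{w-}\|\ge2 .$$

**Lemma 3.** *Suppose that $\mathcal X$ contains a $(k,R)$-tree with $k\geq1$, that $D\ge12R$, and that $n\ge2^{k+1}D$. Then $\tau_{\mathcal X}(n,D)\ge cknD^2/R^2$.*

Lemma 3 is proven in Appendix D.

*Proof of Theorem 3.* For the upper bound, normalize so that $\rho(X(0))=1$ and $x_1(0)=0$. All states then stay in the unit ball. By (1), every step before the halving time has $\Delta_t>1/(2D)$.

Suppose that a function $\varphi$ maps the unit ball into $[0,M]$ and satisfies
$$\varphi(x)+\varphi(y)-2\varphi\big(\tfrac{x+y}2\big)\ge\|x-y\|^q. \tag{2}$$
Tracking $\sum_i\varphi(x_i)$ then bounds the halving time by $Mn(2D)^q$. We use three instances of (2):

- For $1<p\le2$, it holds with $q=2$ and $\varphi(x)=2\|x\|_p^2/(p-1)$ [13].
- For $2<p<\infty$, it holds with $q=p$ and $\varphi(x)=2^{p-1}\|x\|_p^p$ [14].
- For $2<p\le\infty$, it holds with $q=2$, $\varphi(x)=2\|x\|_2^2$ and $M=2d^{1-2/p}$, by the parallelogram law.

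For $p=1$, the unit ball is the convex hull of $2d$ unit vectors, so Lemma 1 gives the bound $16nD^2\ln(2d)$. Together with Theorem 1, these cover every term in $\Gamma$.

For the lower bound, note that every $\mathcal X$ contains a $(1,1)$-tree. Lemma 3 therefore gives $cnD^2$, which settles $1<p\le2$ and $d=1$.

For $p>2$, the vectors $u_w=(w_1,\dots,w_{|w|},0,\dots,0)$, with signs read as $\pm1$, form a $(k,k^{1/p})$-tree. Take the largest $k$ with $k\le d$, $2^{k+1}\le n/D$ and $12k^{1/p}\le D$.

For $p=1$, the averages of dyadic blocks of $2^k$ standard basis vectors form a $(k,1)$-tree. Take the largest $k$ with $2^k\le d$ and $2^{k+1}\le n/D$.

In both cases $k\ge1$ and $k/R^2\ge c_p\Gamma$, so Lemma 3 completes the proof. ∎

*Proof of Corollary 1.* By Pisier's theorem [12], a superreflexive space has an equivalent norm $|\cdot|$ such that $\varphi=|\cdot|^q$ satisfies (2) for some finite $q$. This gives the first claim.

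If $\mathcal X$ is not superreflexive, James's theorem [11] provides, for every $N$, points $z_1,\dots,z_N$ in the unit ball with
$$\operatorname{dist}\big(\operatorname{conv}\{z_1,\dots,z_j\},\operatorname{conv}\{z_{j+1},\dots,z_N\}\big)\ge\tfrac12\qquad(1\le j<N).$$
For $N=2^k$, the dyadic block averages of the points $4z_j$ form a $(k,4)$-tree. Apply Lemma 3 with $k=\lfloor\log_2(n/D)\rfloor-1$, together with Theorem 1. ∎

## 5 Lower Bounds on Fixed Graphs

Lemma 3 uses the changing graph to dictate each step. Nearly the same slowdown occurs when the graph never changes.

**Theorem 4 (Fixed graphs).** *There is an absolute constant $C$ such that, whenever $1\le p\le\infty$, $d\ge1$ and $C\ln(e\Gamma)\le D\le n/C$,*
$$\tau^{\rm fix}_{\ell_p^d}(n,D)\ge c_p\,\frac{nD^2\,\Gamma}{\ln^{s}(e\Gamma)},$$
*where $s=p$ if $2<p<\infty$, and $s=2$ otherwise.*

Since $\Gamma\le\ln(en)$, the loss relative to Theorem 3 is at most a power of $\ln\ln n$. For $2<p<\infty$ and large $D$, taking $n$ and $d$ large enough gives halving time at least $c_pn(D/\ln D)^p$ on a fixed graph. So the exponent $p$ of the diameter cannot be lowered there either.

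The construction has two parts. First, we place large groups of agents at the corners of a subdivided $k$-dimensional cube. Each edge of the cube makes progress mainly in one coordinate, which costs a factor $k$. Second, we reduce the diameter by joining every corner to a hub through a path.

These paths could mix all $k$ coordinates at once, so we must show that Global Max-Gossip makes little use of them. The next lemma does this without describing the trajectory.

**Lemma 4.** *Let $0<\delta\le1$, and let $r\ge100/\delta$ be an integer. Suppose that a graph contains a path of $6r$ edges whose inner vertices have degree two. Consider finitely many gossip steps on the graph, each of dissent at least $\delta$, from a state of range at most one in any normed space. Let $\nu_j$ be the sum of the dissents of the steps on edge $j$ of the path. Then*
$$\min_j\nu_j\le Cr+\frac{Ce^{-\delta r/50}}{r}\sum_j\nu_j .$$

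Lemma 4 is proven in Appendix E. In Appendix F we apply it to the construction above and obtain the following.

**Lemma 5.** *There is an absolute constant $C_0\ge1$ with the following property. Let $k\ge1$. Let either $\mathcal X=\ell_p^k$ with $2\le p\le\infty$ and $R=k^{1/p}$, or $\mathcal X=\ell_1^{2^k}$ and $R=1$. If $D\ge C_0R\ln(2k)$ and $n\ge C_04^kD$, then*
$$\tau^{\rm fix}_{\mathcal X}(n,D)\ge\frac{c\,knD^2}{R^2\ln^2(2k)} .$$

*Proof of Theorem 4.* Lemma 5 with $k=1$ and $\mathcal X=\mathbb R$ gives the bound $cnD^2$ in every normed space. This settles $1<p\le2$. Otherwise, set
$$k=\max\{1,\lfloor\Gamma/4\rfloor\}\quad\text{if }p\in\{1,\infty\},\qquad k=\max\Big\{1,\Big\lfloor\frac{K}{(4C_0\ln(eK))^p}\Big\rfloor\Big\}\quad\text{if }2<p<\infty,$$
where $K=\min\{d,\Lambda,D^p\}$.

If $k=1$, we use the scalar bound. If $k\ge2$, the space in Lemma 5 embeds isometrically in $\ell_p^d$, and $D\ge C_0R\ln(2k)$. Moreover $k\le\Lambda/4$, so $4^k\le\sqrt{en/D}$. Hence $n\ge C_04^kD$ once $C\ge eC_0^2$, and Lemma 5 applies. In every case,
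$$\frac{k}{R^2\ln^2(2k)}\ge\frac{c_p\Gamma}{\ln^s(e\Gamma)}. \qquad ∎$$

## 6 Convergence Rate

We now return to minimizing $F=\frac1n\sum_if_i$ over a closed convex set $\mathcal W\subseteq\mathbb R^d$, assuming that a minimizer $w^*$ exists. Let $|\cdot|$ be any norm, with dual norm $\|\cdot\|$. Each $f_i:\mathbb R^d\to\mathbb R$ is convex, with subgradients satisfying $\|g\|\le L$. Let $\psi\ge0$ be continuous and $1$-strongly convex on $\mathcal W$ with respect to $|\cdot|$, with $\psi(w^*)\le\Omega^2$. Define
$$\Pi(x)=\arg\min_{w\in\mathcal W}\{\langle x,w\rangle+\psi(w)/\alpha\}.$$

We consider distributed dual averaging [4] with max-dissent mixing:
$$w_i(t)=\Pi(x_i(t)),\qquad X(t+1)=B_tX(t)+G(t),\qquad X(0)=0 .$$
Here $G(t)$ collects subgradients $g_i(t)\in\partial f_i(w_i(t))$. The map $B_t$ is the Global Max-Gossip step for $X(t)$, with dissent measured in $\|\cdot\|$.

**Theorem 5.** *Let Assumption 1 hold, and set $H=\lceil16nD^2\ln n\rceil$ and $\alpha=\Omega/(L\sqrt{15HT})$. Then, for every agent $i$,*
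$$F\Big(\frac1T\sum_{t<T}w_i(t)\Big)-F(w^*)\le8\,\Omega L\sqrt{H/T}.$$

*Proof.* Write $\rho_t=\rho(X(t))$, and fix the realized edges in a window $[s,s+H)$. The state is the sum of the responses to $X(s)$ and to the individual inputs $G(t)$. Applying Lemma 1 with $N=n$ to each response gives
$$\Big(\sum_{s\le t<s+H}\Delta_t^2\Big)^{1/2}\le2\sqrt{n\ln n}\,(\rho_s+HL).$$
By (1), some time in the window has $\rho_t\le(\rho_s+HL)/2$. The range grows by at most $2L$ per step, so $\rho_{s+H}\le\rho_s/2+5HL/2$. It follows that $\rho_t\le5HL$ at multiples of $H$, and $\rho_t\le7HL$ at all times.

Let $\bar x(t)$ and $\bar g(t)$ be the network averages, and put $\bar w(t)=\Pi(\bar x(t))$. Gossip preserves averages, so $\bar x(t)=\sum_{s<t}\bar g(s)$. We use two standard facts [4]: the map $\Pi$ is $\alpha$-Lipschitz from $\|\cdot\|$ to $|\cdot|$, and
$$\sum_{t<T}\langle\bar g(t),\bar w(t)-w^*\rangle\le\Omega^2/\alpha+\alpha TL^2/2 .$$
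By the first fact, the points $w_j(t)$ and $\bar w(t)$ are within $7\alpha HL$ of each other. Hence
$$F(w_i(t))-F(w^*)\le\langle\bar g(t),\bar w(t)-w^*\rangle+14\alpha HL^2 .$$
Averaging over $t$ and using convexity bounds the error by $\Omega^2/(\alpha T)+15\alpha HL^2$. Substituting $\alpha$ gives the claim. ∎

### 6.1 Discussion

The network constant $H$ depends on neither the norm nor the dimension. The example in Section 1 shows why dissent should be measured in the dual norm: the Euclidean rule can ignore an agent for a time that grows with $d$. Our lower bounds concern the mixing step, and we do not claim that Theorem 5 is optimal.

The slowdown in Theorem 4 is not an artifact of using the range to measure progress. For $p\ge2$, the Euclidean variance used in [1] also stays above half its initial value for the stated time (see the end of Appendix F). On the same graph and from the same state, Euclidean dissent halves that variance within $nD^2$ steps [1].

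## 7 Conclusions

Global Max-Gossip contracts in every norm, at a cost of at most a factor of order $\ln(en/D)$ over the Euclidean bound. On time-varying graphs with $12\le D\le n/4$, this cost is attained, and we determined its order for every $\ell_p^d$. The worst case of Local Max-Gossip has the same order in all norms. On fixed graphs, our bounds for the global rule differ by the factor $\ln^s(e\Gamma)$, and we do not know whether it can be removed. The corresponding questions for the Load-Balancing scheme of [1] are not addressed here.

## Appendix A. Proof of Lemma 1

Let $v_1,\dots,v_N$ be the given vectors. Write $x_i(0)=\sum_a\mu_{ia}v_a$ with probability vectors $\mu_i$, and apply the same gossip steps to the $\mu_i$. The representation remains valid at all times, so a step on $\{i,j\}$ has dissent at most $b\|\mu_i-\mu_j\|_1$.

Let $\mu=(\mu_i+\mu_j)/2$. By Pinsker's inequality, the step increases the sum of the Shannon entropies by
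$$\mathrm{KL}(\mu_i\|\mu)+\mathrm{KL}(\mu_j\|\mu)\ge\tfrac14\|\mu_i-\mu_j\|_1^2 .$$
That sum always lies in $[0,n\ln N]$. Hence $S(X)^2\le4b^2n\ln N$ in every norm.

For $\ell_p^d$, fix the initial $\mu_i$ and the first $T$ pairs. Consider the linear map
$$(v_a)_{a\le N}\longmapsto\big(x_{i_t}(t)-x_{j_t}(t)\big)_{t<T}$$
from $\ell_\infty^N(\ell_p^d)$ to $\ell_2^T(\ell_p^d)$. For $p=\infty$, its squared norm is at most $4n\ln N$. For $p=2$ it is at most $2n$, because each step lowers $\sum_i\|x_i\|_2^2$ by half the squared dissent. Both bounds also hold over the complex numbers.

The Riesz–Thorin theorem for mixed norms [15] says that the operator norm is log-convex in $1/p$. The squared norm is therefore at most $(2n)^{2/p}(4n\ln N)^{1-2/p}$. Letting $T\to\infty$ finishes the proof. ∎

## Appendix B. Proof of Lemma 2

Let $0<\epsilon\le1$. Choose a maximal set of states with pairwise distances greater than $\epsilon$, and let $N$ be its size. Every state is within $\epsilon$ of a chosen one, and the closed balls of radius $\epsilon/2$ around the chosen states are disjoint.

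Suppose that $N\ge2$. From each chosen agent, follow a shortest path toward another chosen agent until the state first leaves the ball. At most $D$ agents are visited before leaving, and their values $\gamma_i$ sum to more than $\epsilon/2$. These $N$ sets of agents are disjoint. Consequently
$$N\epsilon/2\le n\max_i\gamma_i,\qquad N\epsilon^2/(4D)\le\sum_i\gamma_i^2 .$$
In all cases, $N\le(1+4A)/\epsilon^2$.

For $s\ge1$, obtain $X^s$ by rounding each state to a chosen state at scale $\epsilon=2^{-s}$. Let $X^0=(x_1,\dots,x_1)$. Then $S(X^0)=0$, and $X^s=X$ for large $s$. The entries of $X^s-X^{s-1}$ have norm at most $3\cdot2^{-s}$ and take at most $(1+4A)^216^s$ values. By subadditivity and Lemma 1,
$$S(X)\le\sum_{s\ge1}6\cdot2^{-s}\sqrt n\,\ln^{\theta/2}\big((1+4A)^216^s\big)\le C\sqrt n\,\ln^{\theta/2}(e+A). \qquad ∎$$

## Appendix C. Proof of Proposition 2

It suffices to take $\mathcal X=\mathbb R$. Take a path with $h=D-2$ edges, and attach the other $n-D+1$ agents as leaves to its two ends, as evenly as possible. The initial state $z$ equals $-1$ at one end and its leaves, equals $1$ at the other end and its leaves, and is linear along the path. Then $|\sum_iz_i|\le1$ and $\langle z,z\rangle\ge3n/4+1$.

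At the halving time $\tau$, all states lie in a subinterval of $[-1,1]$ of length one. Hence $\langle z,x(\tau)\rangle\le n/2+1$.

Only steps on path edges change $\langle z,x\rangle$, and each changes it by at most $\Delta_t/h$. Let $N$ count the wake-ups of path vertices before time $\tau$. Since $\sum_t\Delta_t^2\le2n$, Cauchy–Schwarz gives $n/4\le\sqrt{2nN}/h$. Thus $N\ge nh^2/32$. By Wald's identity, $\mathbb EN=(h+1)\,\mathbb E\tau/n$, so $\mathbb E\tau\ge cn^2D$. ∎

## Appendix D. Proof of Lemma 3

Necessarily $R\ge1$. Put $h=\lfloor D/(12R)\rfloor\ge D/(24R)$ and $b=\lceil R\rceil h$, so that $6b\le D$. For $|w|<k$, let $I_w$ be the segment from $u_{w-}$ to $u_{w+}$. Divide it into $2h$ equal parts, and call the division points *sites* $-h,\dots,h$. Site $0$ is $u_w$.

**Initial state.** There are three kinds of agents.

- *Relays* never move. For each $|w|<k$, place relays at the points dividing $[0,u_w]$ into $b$ equal parts and $I_w$ into $2b$ equal parts, endpoints included. Consecutive relays are at distance at most $1/h$, and every site holds a relay.
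- One *helper* is placed at each interior site of each $I_w$.
- At each $u_w$ with $|w|=k$, place $m=\lfloor n/2^{k+1}\rfloor$ *travelers*.

There are at most $2^k(4b+2h)\le2^kD\le n/2$ relays and helpers. The number $m2^k$ of travelers lies between $n/4$ and $n/2$. Any remaining agents are relays at $0$.

**Schedule.** Process the segments in order of decreasing $|w|$. When $I_w$ is reached, each of its ends holds $m_w=m2^{k-|w|-1}$ travelers.

Suppose that there are travelers at sites $-j$ and $j$, with $j\ge1$. For $i=-j+1,\dots,j-1$ in turn, average a non-relay agent at site $i-1$ with one at site $i+1$. The former is the left traveler or an output of the preceding step. The latter is a helper not yet used in this sweep, or the right traveler.

These $2j-1$ steps have the net effect of moving one agent from $-j$ to $-j+1$ and one from $j$ to $j-1$. After relabeling, the helpers are back in place.

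Perform $m_w$ such sweeps for each $j=h,\dots,1$. This takes $m_wh^2$ steps and brings all $2m_w$ travelers to $u_w$. The whole schedule has length
$$\sum_{|w|<k}m_wh^2=km2^{k-1}h^2\ge knh^2/8 .$$

**Graphs.** Let $\mathcal G_t$ consist of the pair scheduled at time $t$ and all pairs whose states are then at distance at most $1/h$. The scheduled pair has dissent at least $2/h$, so it is the unique edge of maximal dissent. Thus Global Max-Gossip follows the schedule.

Every agent always shares its position with a relay, and every relay is within $2b$ hops of a fixed relay at $0$. The diameter is therefore at most $4b+2\le D$. Since the relays do not move, the range is constant throughout the schedule. ∎

## Appendix E. Proof of Lemma 4

We use a weighted, strictly convex version of the sum of pairwise distances. The exponential weights play the role of the cutoff in a Caccioppoli inequality.

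Number the path vertices $-3r,\dots,3r$, with edge $j$ joining $j$ and $j+1$. By averaging, choose $j_-\in[-3r,-r-1]$ and $j_+\in[r,3r-1]$ with
$$\nu_{j_-}+\nu_{j_+}\le\frac1{2r}\sum_j\nu_j. \tag{3}$$
Let $I=\{j_-+1,\dots,j_+\}$, $a=\delta/100$ and $\phi(s)=s+s^2$. Define
$$\omega(i,j)=e^{-a(|i|+|j|+2|i-j|)},\qquad\Phi=\sum_{\substack{i<j\\ i,j\in I}}\omega(i,j)\,\phi(\|x_i-x_j\|).$$
Since $\omega(i,j)\le e^{-2a|j|}e^{-a|i-j|}$, we have
$$\sum_i\omega(i,j)\le\frac3a\,e^{-2a|j|}. \tag{4}$$
All distances are at most one, so $0\le\Phi\le9/a^2$. Also, $\phi$ is increasing and $3$-Lipschitz on $[0,1]$.

**Steps inside $I$.** Consider a step of dissent $\Delta$ on edge $j$, where $j,j+1\in I$. The term of the pair $\{j,j+1\}$ falls by at least $\omega(j,j+1)\Delta$.

Fix another $i\in I$. Let $s,s'$ be the distances from $x_i$ to $x_j,x_{j+1}$ before the step, and let $\omega,\omega'$ be the corresponding weights. After the step, both distances are at most $(s+s')/2$. The two terms therefore change by at most
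$$(\omega+\omega')\,\phi\Big(\frac{s+s'}2\Big)-\omega\phi(s)-\omega'\phi(s')=-\frac{\omega+\omega'}4(s-s')^2+\frac{\omega'-\omega}2\big(\phi(s)-\phi(s')\big).$$
Since $|\ln(\omega'/\omega)|\le3a$, we have $|\omega'-\omega|\le\frac{3a}2(\omega+\omega')$. The change is thus at most
$$(\omega+\omega')\Big(-\tfrac14(s-s')^2+\tfrac94a|s-s'|\Big)\le6a^2(\omega+\omega').$$
By (4), the sum of these changes over $i$ is at most
$$18a\big(e^{-2a|j|}+e^{-2a|j+1|}\big)\le36ae^{3a}\,\omega(j,j+1)\le\tfrac\delta2\,\omega(j,j+1).$$
As $\Delta\ge\delta$, the step lowers $\Phi$ by at least $\omega(j,j+1)\Delta/2$.

**Other steps.** A step on edge $j_-$ or $j_+$ moves one state in $I$ by $\Delta/2$, at a vertex $j$ with $|j|\ge r$. By (4), it raises $\Phi$ by at most $\frac9{2a}e^{-2ar}\Delta$. No other step affects $\Phi$, because the vertices of $I$ have degree two.

Summing over all steps gives
$$\sum_{j_-<j<j_+}\omega(j,j+1)\,\nu_j\le\frac{18}{a^2}+\frac9a\,e^{-2ar}(\nu_{j_-}+\nu_{j_+}).$$
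Since $r\ge1/a$, the left side includes all edges with $0\le j<1/a$. There are at least $1/a$ of them, and each has weight at least $e^{-3}$. Hence
$$\min_j\nu_j\le e^3\big(18/a+9e^{-2ar}(\nu_{j_-}+\nu_{j_+})\big).$$
The lemma follows from (3) and $1/a\le r$. ∎

## Appendix F. Proof of Lemma 5

We choose a large absolute constant $C_1\ge600$, and then a large $C_0\ge28C_1$. Set
$$h=\Big\lfloor\frac{D}{28C_1R\ln(2k)}\Big\rfloor\ge1,\qquad r=\lceil C_1Rh\ln(2k)\rceil .$$

**Graph.** For each $v\in\{\pm1\}^k$, take a *corner* with $m$ pendant *leaves*. Join corners that differ in one coordinate by a path of $h$ edges, called a *wire*. Join each corner to a common hub by a path of $6r$ edges, called a *spoke*. Choose $m$ as large as possible, and attach the fewer than $2^k$ remaining agents to the hub.

The diameter is at most $2(6r+h)\le14r\le D$. At most $9\cdot4^kD\le n/100$ agents are not leaves of corners, so $m2^k\ge0.99n$.

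**Initial state.** In $\ell_p^k$, corner $v$ and its leaves start at $v$, and we let $\pi$ be the identity. In $\ell_1^{2^k}$, they start at the basis vector indexed by $v$, and we let $\pi$ be the linear map to $\mathbb R^k$ sending that basis vector to $v$. The hub and the agents attached to it start at the average of the corner states. States are interpolated linearly along wires and spokes.

In both cases $\rho(X(0))=2R$, and
$$\|\pi x\|_\infty\le\|x\|,\qquad\|\pi x\|_1\le(k/R)\,\|x\|. \tag{5}$$
The vectors $y_i(t)=\pi x_i(t)$ undergo the same gossip steps and remain in $[-1,1]^k$. Moreover,
$$\sum_t\|y_{i_t}(t)-y_{j_t}(t)\|_2^2\le2kn,\qquad\sum_t\Delta_t^2\le3kn. \tag{6}$$
The first inequality follows by tracking $\sum_i\|y_i\|_2^2$. The second follows from the first when $p\ge2$, and from Lemma 1 in the $\ell_1$ case.

**Good times.** Call $t$ *good* if
$$\sum_v\ \sum_{i\text{ a leaf of }v}\|v-y_i(t)\|_1\le\tfrac14km2^k .$$
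At a good time, select for each $v$ the leaf with the smallest error $\|v-y_i(t)\|_1$. The selected errors have average at most $k/4$. This has two consequences.

First, some antipodal pair $v,-v$ has total error at most $k/2$. Its selected leaves satisfy $\|y_i-y_j\|_1\ge3k/2$. By (5), $\rho(X(t))\ge3R/2$, so the range has not halved.

Second, for each of the $k2^{k-1}$ wires, add the errors of the two selected leaves in the coordinate that the wire changes. These sums have average at most $1/2$. For some wire, the two leaves therefore differ by at least $3/2$ in that coordinate. They are joined by $h+2\le3h$ edges, so (5) and the max-dissent rule give
$$\Delta_t\ge1/(2h). \tag{7}$$

Let $T$ be the first time that is not good. It is at most the halving time, which is finite by Theorem 1. We show that $T\ge knh^2/200$.

**A linear test function.** Let the *core* consist of the corners, their leaves and the wires. Put $z_i=y_i(0)$ and
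$$\Psi(t)=\sum_{i\in\text{core}}\langle z_i,z_i-y_i(t)\rangle .$$
A leaf of $v$ contributes exactly $\|v-y_i(t)\|_1$, and every other core agent contributes at least $-k$. Thus $\Psi(0)=0$ and
$$\Psi(T)\ge\tfrac14km2^k-kn/100\ge kn/5. \tag{8}$$

Steps between a corner and its leaves do not change $\Psi$. A step on a wire edge $\{i,j\}$ changes it by
$$\tfrac12\langle z_i-z_j,y_i-y_j\rangle\le\|y_i-y_j\|_2/h .$$
By (6) and Cauchy–Schwarz, the wires contribute at most $\sqrt{2knT}/h$ to $\Psi(T)$.

**The spokes.** The spoke of $v$ contributes $\langle v,\xi_v\rangle$, where $\xi_v$ is the net amount of $y$ transferred from the corner into the spoke. Let $\nu_{v,j}$ be the total dissent of the steps before time $T$ on edge $j$ of this spoke.

For any $j$, the vector $\xi_v$ equals the net transfer across edge $j$ plus the total change at the inner vertices between the corner and that edge. Hence, by (5),
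$$\|\xi_v\|_\infty\le12r+\tfrac12\min_j\nu_{v,j}.$$

Divide all states by $2R$. By (7), Lemma 4 applies with $\delta=1/(4Rh)$. Indeed, our choice of $r$ ensures $r\ge100/\delta$, and also $e^{-\delta r/50}\le1/k$. In the original scale we obtain
$$\min_j\nu_{v,j}\le CRr+\frac{C}{kr}\sum_j\nu_{v,j}.$$
By (6) and (7),
$$\sum_{v,j}\nu_{v,j}\le\sum_{t<T}\Delta_t\le2h\sum_t\Delta_t^2\le6hkn .$$
The spokes therefore contribute at most
$$k\sum_v\|\xi_v\|_\infty\le Ck\Big(2^kRr+\frac{hn}r\Big)\le Ckn\Big(\frac1{C_0}+\frac1{C_1}\Big)\le\frac{kn}{10},$$
provided that $C_1$ and $C_0$ are large enough. Here $C$ depends on neither of them.

Comparing with (8) gives $\sqrt{2knT}/h\ge kn/10$, that is, $T\ge knh^2/200$. Since $h\ge D/(56C_1R\ln(2k))$, the lemma follows. ∎

Finally, we verify the claim of Section 6.1. Let $p\ge2$, so that $y_i=x_i$. At a good time, the sum of $\langle z_i,x_i(t)\rangle$ over the leaves of corners is at least $\frac34km2^k$, and the $z_i$ sum to zero over these leaves. By Cauchy–Schwarz,
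$$\sum_i\|x_i(t)-\bar x\|_2^2\ge\tfrac9{16}km2^k>kn/2 .$$
The initial value of this variance is at most $kn$.
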